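\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Improved Bounds for Maximin-Aware Allocations of\\ Indivisible Chores with Asymmetric Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible chores is maximin-aware up to any item (MMAX) if each agent, after dropping any one of her chores, is sure that someone else carries at least as much cost per unit of weight, however the chores outside her bundle are divided. For $n$ agents with additive costs and arbitrary weights, Wei, Li and Li [IJCAI 2023] obtained the approximation ratio $1+(2-o(1))/n$. We show that the error need not be of order $1/n$: in the same setting, a $(1+O(n^{-3/2}))$-MMAX allocation can be computed in polynomial time. Separate algorithms improve the ratio for every individual $n$ and keep it at most $\sqrt{\varphi}\approx1.272$, where $\varphi$ is the golden ratio. Finally, for every $n\ge3$ we construct an instance with no $(1+(10n)^{-6})$-MMAX allocation. Non-existence was previously known only for two agents.
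\end{abstract}

\section{Introduction}

When an organization divides tasks among its members, they rarely have equal obligations. A full-time employee, for instance, is expected to do more than a part-time one, and such differences are modeled by \emph{weights}. The classical criteria of \emph{envy-freeness} and \emph{proportionality} extend to weighted agents, but indivisible tasks can make both impossible. One therefore studies their relaxations up to one item (EF1, PROP1) and up to any item (EFX, PROPX). See \cite{Suk25} for a review of the weighted setting.

\subsection{Maximin-Aware Allocation}

In a large organization, an agent may see only her own tasks. Epistemic fairness \cite{ABC18} asks what she can conclude from such limited information. Chan et al.\ \cite{CCLW19} introduced \emph{maximin-awareness} for goods, and Wei, Li and Li \cite{WLL23} extended it to chores and weighted agents. An agent is satisfied if, in every division of the chores that she did not receive, some other agent has at least her cost per unit of weight. MMAX requires this after any one chore is removed from her bundle.

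With equal weights, MMAX allocations exist \cite{WLL23}. With arbitrary weights and $n\ge3$, the Swap algorithm of \cite{WLL23} turns a PROPX allocation into a $(1+\lambda)$-MMAX allocation, where
\[
\lambda=\frac{3-n+\sqrt{n^2+10n-7}}{4n-4}=\frac{2-o(1)}{n}.
\]
For two agents, MMAX coincides with weighted EFX. There the ratio in \cite{WLL23} is $1.91$, and Hajiaghayi, Springer and Yami \cite{HSY24} proved a lower bound of $1.272$. To our knowledge, these are the best published bounds. Wei et al.\ asked for better upper and lower bounds, and had no lower bound for any $n\ge3$.

\subsection{The Problem and Main Contribution}

We consider $n$ agents with additive costs and arbitrary positive weights, and prove the following.
\begin{itemize}
\item For $n\ge3$, a $(1+Kn^{-3/2})$-MMAX allocation can be computed in polynomial time, where $K=2\cdot10^5$ (Theorem~\ref{thm:main}). This is our main result.
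\item The ratio $1+\frac1{n-2}$ for $n\ge3$ (Proposition~\ref{prop:simple}) and the ratio $\sqrt\varphi$ for $n\ge2$ (Theorem~\ref{thm:small}) are also achievable in polynomial time, where $\varphi=\frac{1+\sqrt5}2$. No smaller constant works for all $n$, by the two-agent lower bound.
\item For every $n\ge3$, some instance has no $(1+(10n)^{-6})$-MMAX allocation (Theorem~\ref{thm:lower}).
\end{itemize}
Thus the optimal error is positive for every $n$ and decays polynomially, faster than $1/n$. We have not optimized $K$, and Theorem~\ref{thm:main} overtakes Proposition~\ref{prop:simple} only when $n$ is about $K^2$. The second item already improves on \cite{WLL23} for every $n$. For $n\le5$, see Table~\ref{tab:ratios}. For larger $n$, note that $\lambda$ is the positive root of $(2n-2)x^2+(n-3)x-2$, and this polynomial is negative at $x=\frac1{n-2}$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
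\toprule
$n$ & $2$ & $3$ & $4$ & $5$ & $10$ & $n\to\infty$\\
\midrule
Wei et al.\ \cite{WLL23} & $1.91$ & $1.708$ & $1.5$ & $1.391$ & $1.192$ & $1+\Theta(n^{-1})$\\
This paper & $1.273$ & $1.273$ & $1.273$ & $1.273$ & $1.125$ & $1+O(n^{-3/2})$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for MMAX with arbitrary weights, rounded up.}
\label{tab:ratios}
\end{table}

The analysis of the Swap algorithm compares an agent only with the \emph{average} load of the others. Our main algorithm also uses the fact that the others' chores are indivisible. Among many agents, some have nearly equal weights. If such an agent can divide the remaining chores well, that division contains a bundle that would be a good choice for herself.

\subsection{Other Related Work}

Weighted EF1 allocations of chores always exist \cite{WZZ23,HSY24}, whereas EFX can fail for additive chores even with equal weights \cite{HT26}. A weighted three-agent counterexample to EFX appears in \cite{HSY24}. Such counterexamples do not settle the existence of MMAX allocations, as MMAX is weaker than EFX for $n\ge3$. Weighted maximin shares for chores were introduced in \cite{ACL19} and admit constant approximations \cite{LWX25,SS25}.

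We use several earlier ideas. The bid-and-take procedure is due to Li, Li and Wu \cite{LLW22}, and both \cite{LLW22} and \cite{WLL23} dispose of large chores as singletons. Discounting an item by a weight-dependent fraction, as our safe bundles do, resembles the parameterized notions of \cite{CSS24}. Our two-agent lemma refines the two-agent procedures of \cite{HSY24,WLL23}, including the cut-and-choose step of \cite{HSY24} for integer weights. Our lower bound perturbs a common size function, as do the maximin share counterexamples of \cite{KPW18,FST21}.

\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$ and chores $M=\{f_1,\dots,f_m\}$. Agent $i$ has a nonnegative additive cost function $c_i$ and a weight $w_i>0$. Outside Section~\ref{sec:lower}, we assume $c_i(M)=1$, $\sum_iw_i=1$ and $w_1\ge\dots\ge w_n$. We write $w(T)=\sum_{i\in T}w_i$ and $x^+=\max\{x,0\}$, and use $S+f$ and $S-f$ for adding and removing an item.

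\subsection{Fairness Concepts}

For $R\subseteq M$, let
\[
\MMS_i(R)=w_i\cdot\min_{(Z_j)_{j\ne i}}\ \max_{j\ne i}\frac{c_i(Z_j)}{w_j},
\]
where $(Z_j)_{j\ne i}$ ranges over the partitions of $R$ among the other $n-1$ agents.

\begin{definition}[\textbf{MMAX}]
Let $\alpha\ge1$. A bundle $X$ is $\alpha$-MMAX for agent $i$ if $c_i(X-f)\le\alpha\cdot\MMS_i(M\setminus X)$ for all $f\in X$. An allocation, that is, a partition $(X_1,\dots,X_n)$ of $M$, is $\alpha$-MMAX if each $X_i$ is $\alpha$-MMAX for $i$. We omit $\alpha$ when it equals $1$.
\end{definition}

Bundles with at most one item are MMAX, so we assume $m>n$.

\paragraph{Ordered instances.} An instance is \emph{ordered} if $c_i(f_1)\ge\dots\ge c_i(f_m)$ for all $i$.

\begin{lemma}[\cite{WLL23}]
Sort each agent's item costs to obtain an ordered instance with the same weights. For any $\alpha\ge1$, an $\alpha$-MMAX allocation of that instance can be converted in polynomial time into an $\alpha$-MMAX allocation of the original instance.
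\end{lemma}

Our algorithms therefore work with ordered instances. The words \emph{first}, \emph{last}, \emph{prefix} and \emph{suffix} refer to this order. It suffices to check MMAX for the last item of each bundle.

\subsection{Safe Bundles and Bid-and-Take}

\begin{definition}[\textbf{Safe bundle}]
Let $c$ be an ordered cost function with total cost $1$, and let $b\in[0,1]$. A bundle $S$ is \emph{$b$-safe} for $c$ if it is empty or its last item $f$ satisfies $c(S-f)\le b\,(1-c(f))$.
\end{definition}

Singletons and bundles of cost at most $b$ are $b$-safe. If $S\subseteq R$ is $s$-safe for the cost function $c/c(R)$ on $R$, and $s\le b/c(R)$, then $S$ is $b$-safe for $c$. Given a target ratio $\alpha$, define the increasing concave function
\[
\beta(w)=\frac{\alpha w}{1+(\alpha-1)w},\qquad\text{and write }\beta_i=\beta(w_i).
\]

\begin{lemma}\label{lem:safe}
A $\beta_i$-safe bundle is $\alpha$-MMAX for agent $i$. In particular, a $w_i$-safe bundle is MMAX.
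\end{lemma}
\begin{proof}
Let $f$ be the last item of the bundle $S$. Since $1-c_i(f)=c_i(S-f)+c_i(M\setminus S)$, we get
\[
c_i(S-f)\le\frac{\beta_i}{1-\beta_i}c_i(M\setminus S)=\frac{\alpha w_i}{1-w_i}c_i(M\setminus S)\le\alpha\,\MMS_i(M\setminus S).
\]
The last step holds because a maximum is at least a weighted average.
\end{proof}

In \emph{bid-and-take}, each participating agent $j$ has a bid function $v_j$, which is a positive multiple of $c_j$, and a rule for accepting items. Initially all participants are active and hold nothing. The items are processed in order, and each is offered to the active agent with the lowest bid for it. If she refuses, she becomes inactive and the item is offered again. Hence:
\begin{quote}
$(\ast)$ While $l$ is active, every offer of an item $f$ goes to an agent $j$ with $v_j(f)\le v_l(f)$.
\end{quote}
Whenever a set $R$ remains to be divided and a participating agent has zero cost for it, we give her all of $R$. We therefore assume that the denominators $c_j(R)$ below are positive.

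\begin{lemma}[\cite{LLW22}]\label{lem:bt}
If budgets $b_j\ge0$ satisfy $\sum_jb_j/c_j(R)\ge1$, then $R$ can be divided in polynomial time among the agents with $b_j>0$ so that $c_j(X_j-f)\le b_j$ for all $f\in X_j$.
\end{lemma}
\begin{proof}
Use the bids $v_j=c_j/c_j(R)$, and let $j$ accept while $c_j(X_j)\le b_j$. If everybody refuses and $l$ does so last, then $(\ast)$ gives $1=v_l(R)\ge\sum_jv_j(X_j)>1$, a contradiction.
\end{proof}

We often use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\sum_j\frac{b_j}{x_j}\ge\frac{(\sum_jb_j)^2}{\sum_jb_jx_j}.
\end{equation}

\section{Computing Approximate MMAX Allocations}

We begin with a simple bound that is used in both of the following subsections.

\begin{proposition}\label{prop:simple}
For $n\ge3$, a $(1+\frac1{n-2})$-MMAX allocation can be computed in polynomial time.
\end{proposition}
\begin{proof}
Give $f_1$ to agent $n$. Divide $R=M-f_1$ among the others by Lemma~\ref{lem:bt}, with $b_j=\frac{w_j}{1-w_n}c_j(R)$. As $c_j(R)\le1-c_j(f)$ for every item $f$, the bundle of $j$ is $\frac{w_j}{1-w_n}$-safe. From $w_n\le\frac{1-w_j}{n-1}$ we get $\frac{w_j}{1-w_n}\le\frac{(n-1)w_j}{n-2+w_j}$, which equals $\beta_j$ for $\alpha=\frac{n-1}{n-2}$.
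\end{proof}

\subsection{Approximation Algorithm for Large $n$}

Let $K=2\cdot10^5$, $\eta=Kn^{-3/2}$ and $\alpha=1+\eta$. For $3\le n\le10^9$, Proposition~\ref{prop:simple} already achieves the ratio $\alpha$, so assume $n>10^9$. Put
\[
W=1-w_1,\qquad\delta=W/n,\qquad p=\sum_{j\in N}w_jc_j,\qquad h=p(f_1).
\]
Both $\eta$ and $K\delta$ are below $10^{-3}$. We call $p(S)$ the \emph{price} of $S$. The \emph{disagreement} of agent $i$ is
\[
\Delta_i=\sum_{f\in M}(c_i(f)-p(f))^+=\sum_{f\in M}(p(f)-c_i(f))^+\le1.
\]
Agent $i$ is \emph{light} if $n/2+1\le i\le n-1$. There are at least $n/2-2$ light agents, and each has $w_{n-1}\le w_i\le W/(i-1)\le2\delta$.

The idea is as follows. Lemma~\ref{lem:bt} guarantees $c_j(X_j-f)\le w_j$, while safety asks for $w_j(1-c_j(f))$. The total shortfall is about the price of one item, which can be of order $1/n$. If many light agents disagree with the price, they can cover the shortfall by taking items they find cheap. Otherwise, we use a suffix of the items to fill unused capacity, which reduces the shortfall to the price $u$ of one item of that suffix. If $u$ is small, the factor $\alpha$ absorbs it. If $u$ is large, many weights differ by much less than $u$, and we exploit indivisibility to cover it.

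All constructions in this subsection take polynomial time. We first dispose of an expensive first item.

\begin{lemma}\label{lem:top}
If $h\ge4w_{n-1}$, an MMAX allocation can be computed.
\end{lemma}
\begin{proof}
Give $f_1$ and $f_2$ to agents $n-1$ and $n$, one each. Let $R$ be the remaining items and $b_j=w_j(1-c_j(f_2))$. Then
\[
\sum_{j\le n-2}\frac{b_j}{c_j(R)}\ge\sum_{j\le n-2}w_j(1+c_j(f_1))\ge1+h-2(w_{n-1}+w_n)\ge1.
\]
Lemma~\ref{lem:bt} gives each $j\le n-2$ a $w_j$-safe bundle.
\end{proof}

From now on, $h<4w_{n-1}$. Thus $h<8\delta$, and every light agent has weight greater than $h/4$. The next lemma completes an allocation once there is enough surplus. The factor $W$ matters when agent $1$ has almost all of the weight.

\begin{lemma}\label{lem:surplus}
Let $1\in N'\subseteq N$ and $R\subseteq M$. Let $b_1=w_1$, and $w_j\le b_j\le2w_j$ for the other $j\in N'$. If
\[
\Phi:=\Big(\sum_{j\in N'}b_j\Big)^2-\sum_{j\in N'}b_jc_j(R)\ge20Wh,
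\]
then $R$ can be divided among $N'$ so that each $j$ receives a $b_j$-safe bundle.
\end{lemma}
\begin{proof}
Write $B=\sum_jb_j$ and $G=\sum_jb_jc_j(R)$, so that $G\le B\le1+W$.

\underline{Case 1: $W\ge1/2$.} Put $b'_j=b_j(1-c_j(f_1))$. Since $\sum_jb_jc_j(f_1)\le2h$, we have
\[
\Big(\sum_jb'_j\Big)^2\ge B^2-8h\ge G\ge\sum_jb'_jc_j(R).
\]
By \eqref{eq:cs}, Lemma~\ref{lem:bt} applies with the budgets $b'_j$, and its bundles are $b_j$-safe.

\underline{Case 2: $W<1/2$.} Assume $c_1(R)>w_1$, as otherwise agent $1$ can take $R$. Put $s_j=b_j/c_j(R)$. By \eqref{eq:cs}, $\sum_js_j\ge1+\Phi/G\ge1+13Wh$. Run bid-and-take with
\[
v_1=\frac{c_1}{(1-2h)c_1(R)},\qquad v_j=\frac{c_j}{c_j(R)}\quad(j\ne1),
\]
where $j$ accepts exactly when her bundle stays $b_j$-safe. Every item has $c_1(f)\le2h$, and hence $v_1(f)\le5h$.

Suppose that everybody refuses, and that $l$ does so last. Let $e$ be the first item of $R$, and $Z=\bigcup_{j\ne l}X_j$. By $(\ast)$, the refusal of $j\notin\{1,l\}$ implies $v_j(X_j)>s_j-b_jv_l(e)$. The refusal of agent $1$ implies $v_1(X_1)>s_1$. The item $e$ was accepted at a bid of at most $5h$, so it lies in $Z$ if $v_l(e)>5h$. Since $\sum_{j\ne1}b_j\le2W<1$,
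\[
v_l(Z)\ge\sum_{j\ne l}s_j-2Wv_l(e)+(v_l(e)-5h)^+\ge\sum_{j\ne l}s_j-10Wh\ge1-s_l+3Wh.
\]
It follows that $c_l(Z)/c_l(R)\ge1-s_l$. This is immediate for $l\ne1$. For $l=1$, multiply by $1-2h$ and use $1-s_1\le W$. Thus $c_l(R\setminus Z)\le b_l$, and $l$ would not have refused.
\end{proof}

We now turn disagreement into surplus. An agent who leaves with a bundle no longer contributes to the average cost of those who stay. The proof accounts for this with a correction $\pi$.

\begin{lemma}\label{lem:trade}
If at least $n/100$ light agents have $\Delta_i\ge K\delta$, an MMAX allocation can be computed.
\end{lemma}
\begin{proof}
Let $L$ consist of $\lceil n/100\rceil$ such agents. Then $w(L)\le1/32$, and
\[
D:=\sum_{i\in L}w_i\Delta_i\ge\frac n{100}\cdot\frac h4\cdot K\delta=500Wh.
\]
Define additive functions by $\pi(f)=2\sum_{i\in L}w_i|c_i(f)-p(f)|$ and $\tilde p=p-\pi$. Note that $\pi(M)=4D$. Let
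\[
P_i=\{f\in M:\tilde p(f)\ge(1+\Delta_i/2)c_i(f)\}.
\]
Start with $R=M$ and consider the agents $i\in L$ in turn. Let $S$ be the longest $w_i$-safe prefix of $P_i\cap R$. If $\tilde p(S)\ge(1+\Delta_i/4)w_i$, serve $i$ with $S$ and delete $S$ from $R$. At the end, let $T$ be the set of served agents and $Y=M\setminus R$. Then
\begin{equation}\label{eq:served}
\tfrac14\textstyle\sum_{i\in T}w_i\Delta_i\le\tilde p(Y)-w(T).
\end{equation}

Items of $P_i$ cost agent $i$ at most $h$. So if $S\ne P_i\cap R$ at her turn, then $c_i(S)>(1-h)w_i$, and she is served because $\Delta_i\ge6h$. Hence an unserved $i\in L$ has $\tilde p(P_i\cap R)<2w_i\le\Delta_i/4$. This remains true as $R$ shrinks, since $\tilde p\ge0$ on $P_i$.

The quantity $(p(f)-c_i(f))^+$ is at most $\pi(f)+\tilde p(f)$ for $f\in P_i$, and at most $\pi(f)+\Delta_ic_i(f)/2$ for $f\notin P_i$. Using these bounds on the final set $R$, we find for each $i\in L\setminus T$ that
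\[
\Delta_i\le\sum_{f\in Y}|p(f)-c_i(f)|+4D+\tfrac34\Delta_i.
\]
Multiply by $w_i$, sum over $L\setminus T$, and add \eqref{eq:served}. As $4Dw(L)\le D/8$, we obtain
\[
D/8\le\tilde p(Y)-w(T)+\pi(Y)/2.
\]
Finally take $N'=N\setminus T$ and $b_j=w_j$, and write $V=1-w(T)\ge3/4$. Then
\begin{align*}
\Phi&=V\,(p(Y)-w(T))-\sum_{i\in T}w_i(c_i(Y)-p(Y))\\
&\ge V\,(\tilde p(Y)-w(T))+(V-\tfrac12)\pi(Y)\ \ge\ D/16\ \ge\ 20Wh.
\end{align*}
Lemma~\ref{lem:surplus} completes the allocation with $w_j$-safe bundles.
\end{proof}

The next lemma shows that a sufficiently costly suffix removes the shortfall on all earlier items. We reserve half of the suffix for the agents who find it cheapest, and adjust the bids accordingly.

\begin{lemma}\label{lem:fill}
Consider agents with ordered cost functions $a_j$ on a set $R$, where $a_j(R)=1$, and with shares $s_j>0$ that sum to $1$. Let $e$ be the first item of $R$, let $Q$ be a proper suffix of $R$, and put $\theta=\sum_js_ja_j(e)$. If $\sum_js_ja_j(Q)\ge24\theta$, then $R$ can be divided so that each $X_j$ either is $s_j$-safe for $a_j$, or has its last item $f$ in $Q$ and satisfies $a_j(X_j-f)\le s_j$.
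\end{lemma}
\begin{proof}
\underline{Step 1: the bids.} Renumber the agents so that $\sigma_j=a_j(Q)$ is nondecreasing. Let $k$ be the first index with $\sum_{j\le k}s_j/\sigma_j\ge1/2$, where $s_j/0=\infty$. Set $\tau_j=s_j/\sigma_j$ for $j<k$, $\tau_k=\frac12-\sum_{j<k}\tau_j$, and $\tau_j=0$ for $j>k$. The numbers $s'_j=s_j-\tau_j\sigma_j$ are nonnegative, vanish for $j<k$, and sum to at least $1/2$.

Let $y_j=\sigma_j/(2-\sigma_j)\in[0,1]$ and $v_j=(1+y_j)a_j$. Then $v_j(Q)=2y_j$ and $v_j(R\setminus Q)=1-y_j$. With $E=\sum_{j>k}s_j(y_j-y_k)$, we have
\begin{equation}\label{eq:E}
\sum_j(1+y_j)s'_j=1+\sum_j(s_j-2\tau_j)(y_j-y_k)\ge1+E,\qquad E+y_k\ge\sum_js_jy_j\ge12\theta.
\end{equation}
Here we used $\sum_j(s_j-2\tau_j)=0$, the bound $\tau_j\ge s_j$ for $j<k$, and $y_j\ge\sigma_j/2$.

\underline{Step 2: the items before $Q$.} Run bid-and-take on $R\setminus Q$ among the agents $j\ge k$. An agent $j>k$ accepts exactly when her bundle stays $s_j$-safe. Agent $k$ accepts exactly when her cost stays at most $s'_k$. All bundles are thus $s_j$-safe.

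Averaging with the weights $s'_j$ shows that the lowest bid for $e$ is at most $4\theta$. Only $k$ can refuse $e$. If she does, then $s'_k<4\theta\le1/6$, so $\sum_{j>k}s_j\ge1/3$ and the next bid is at most $6\theta$. Hence $e$ is accepted at some bid $x\le6\theta$.

Put $r_j=(1+y_j)s'_j-v_j(X_j)$. At any later time, each active agent $l$ has $v_l(e)\ge x$, and $(\ast)$ and \eqref{eq:E} give
\begin{equation}\label{eq:res}
\sum_jr_j\ge1+E-\big(v_l(R\setminus Q)-v_l(e)+x\big)=E+y_l+v_l(e)-x.
\end{equation}
If agent $j$ refuses an offer made while $l$ is active, then the acceptance rules and $(\ast)$ give
\begin{equation}\label{eq:ref}
r_j<s_j\min\{2a_j(e),v_l(e)\}\ \text{ if }j>k,\qquad r_j<v_l(e)\ \text{ if }j=k.
\end{equation}
If everybody refused, with $l$ last, we would have $\sum_jr_j<2\theta+v_l(e)$. But \eqref{eq:E} and \eqref{eq:res} give $\sum_jr_j\ge6\theta+v_l(e)$. So all of $R\setminus Q$ is allocated.

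\underline{Step 3: the items of $Q$.} If $\sigma_k=0$, give $Q$ to $k$. Otherwise all $\sigma_j$ are positive. We apply Lemma~\ref{lem:bt} to $Q$ with the budgets $(s_j-a_j(X_j))^+$ and add the resulting bundles to the $X_j$, which gives the desired division. To justify this, note that $r_k\ge0$, and so
\[
\frac{(s_j-a_j(X_j))^+}{\sigma_j}=\tau_j+\frac{r_j^+}{2y_j}\qquad\text{for all }j.
\]
It therefore suffices to show $\sum_jr_j^+/y_j\ge1$.

Let $l$ be the active agent of largest index at the end of Step 2, and let $\Lambda=\sum_{j>l}r_j^+(1-y_l/y_j)$. Then $y_l\sum_jr_j^+/y_j\ge\sum_jr_j-\Lambda$. By \eqref{eq:res}, we only need $\Lambda\le E+v_l(e)-x$.

By \eqref{eq:ref}, $\Lambda\le2\theta$, which is enough if $E\ge2\theta$ or $v_l(e)\ge8\theta$. Otherwise \eqref{eq:E} gives $y_k>10\theta>v_l(e)$. Then \eqref{eq:ref} gives $r_j^+\le s_jy_j$ for $j>l$, and so $\Lambda\le\sum_{j>l}s_j(y_j-y_l)\le E$.
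\end{proof}

We return to our instance. Let $Q$ be the shortest suffix of $M$ with $p(Q)\ge K\delta$. Let $g$ be its first item and $u=p(g)$, so that $0<u<8\delta$. Let $F$ consist of the six items immediately before $g$. They exist because $p(M\setminus Q)>1/2>6h$. Each has price at least $u$, and $p(Q\cup F)\le(K+56)\delta$.

\begin{lemma}\label{lem:finish}
Let $T$ be a set of at most six light agents, each with $\Delta_i<K\delta$. Let $Y\subseteq M\setminus Q$ satisfy
\[
w(T)+3u-\eta W/2\le p(Y)\le108\delta.
\]
Then $R=M\setminus Y$ can be divided among $N\setminus T$ so that each $j$ receives a $\beta_j$-safe bundle.
\end{lemma}
\begin{proof}
For $j\notin T$, let $a_j=c_j/c_j(R)$ and $t_j=\beta_j(1-c_j(g))(1+c_j(Y))$. As $c_j(g)\le1/2$,
\[
w_j/2\le t_j\le3w_j,\qquad t_jc_j(R)\le\beta_j(1-c_j(g)),\qquad t_j\ge\beta_j+w_jc_j(Y)-3w_jc_j(g).
\]
Every $j\in N$ has $\beta_j-w_j=\eta w_j(1-w_j)/(1+\eta w_j)\ge0.9\eta Ww_j$. Every $i\in T$ has $\beta_i\le\alpha w_i$ and $c_i(Y)\le p(Y)+\Delta_i\le2K\delta$. Therefore
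\[
\sum_{j\notin T}t_j\ge1+0.9\eta W-w(T)(\alpha+2K\delta)+p(Y)-3u\ge1+0.4\eta W-12\delta(\eta+2K\delta)\ge1,
\]
where the last step uses $12/n+24/\sqrt n\le0.4$.

For the first item $e$ of $R$, we have $a_j(e)=c_j(e)+a_j(e)c_j(Y)\le c_j(e)+c_j(Y)$. So
\[
\sum_{j\notin T}t_ja_j(e)\le3(h+p(Y))\le348\delta,\qquad\sum_{j\notin T}t_ja_j(Q)\ge\frac{p(Q)-w(T)}2\ge24\cdot348\delta.
\]
Also $Q\ne R$, since $p(Q\cup Y)<1$. Apply Lemma~\ref{lem:fill} with $s_j=t_j/\sum_{i\notin T}t_i\le t_j$. A bundle that is $s_j$-safe for $a_j$ is $\beta_j$-safe for $c_j$. Any other bundle has its last item $f$ in $Q$ and satisfies $c_j(X_j-f)\le\beta_j(1-c_j(g))\le\beta_j(1-c_j(f))$.
\end{proof}

If $u\le\eta W/6$, Lemma~\ref{lem:finish} applies with $T=Y=\emptyset$. It remains to treat the case where $u>\eta W/6$ and Lemma~\ref{lem:trade} does not apply. Here $\delta/u<6\sqrt n/K$. Put $q=\lceil16K\delta/u\rceil\le17K\delta/u$. Call a light agent $i$ \emph{regular} if
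\[
\Delta_i<K\delta,\qquad i+q\le n,\qquad w_{i+q}\ge w_i-u/4.
\]
The sum of $w_i-w_{i+q}$ over the light agents $i\le n-q$ telescopes to at most $2q\delta$. So the number of light agents violating one of the last two conditions is at most
\[
q+8q\delta/u\le16q\delta/u\le272K(\delta/u)^2\le9792\,n/K<n/20.
\]
Hence at least $n/4$ agents are regular.

For a regular agent $i$ and a set $U$ of items with $p(U)\le(K+200)\delta$, define
\[
\OPT_i(U)=\min\{c_i(S):S\subseteq M\setminus U,\ p(S)\ge w_i-u/2\}.
\]
This is a feasible minimum knapsack problem, so a $(1+\eta)$-approximate solution can be found in time polynomial in the input size and $1/\eta$ \cite{KPP04}. The following lemma is where indivisibility is used.

\begin{lemma}\label{lem:key}
For such $i$ and $U$, and every $X\subseteq M$ with $c_i(X)\le12\delta$,
\[
\MMS_i(M\setminus X)\ge\min\{\OPT_i(U),\ (1+K\delta)w_i\}.
\]
\end{lemma}
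\begin{proof}
Let the partition $(Z_j)_{j\ne i}$ attain $\MMS_i(M\setminus X)=\mu w_i$, and assume $\mu\le1+K\delta$. The numbers $z_j=(1+K\delta)w_j-c_i(Z_j)$ are nonnegative and sum to at most $K\delta+c_i(X)$. For each $j\ne i$,
\[
w_j-p(Z_j\setminus U)\le z_j+\sum_{f\in Z_j}(c_i(f)-p(f))^++p(Z_j\cap U).
\]
The right-hand sides are nonnegative, and their sum is at most $K\delta+12\delta+\Delta_i+p(U)\le4K\delta\le qu/4$. So some $j\in\{i+1,\dots,i+q\}$ has $p(Z_j\setminus U)\ge w_j-u/4\ge w_i-u/2$. For this $j$, we get $\OPT_i(U)\le c_i(Z_j)\le\mu w_j\le\mu w_i$.
\end{proof}

Algorithm~\ref{alg:main} combines these lemmas.

\begin{algorithm}[h]
\caption{Approximate MMAX for large $n$}\label{alg:main}
\KwIn{An ordered instance with $n>10^9$ agents}
\KwOut{A $(1+\eta)$-MMAX allocation}
\lIf{Lemma~\ref{lem:top} or Lemma~\ref{lem:trade} applies}{\Return its allocation}
$T\gets\emptyset$ and $Y\gets\emptyset$\;
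\If{$u>\eta W/6$}{
\ForEach{regular agent $i$, as long as $|T|<6$}{
$U_i\gets Q\cup F\cup Y$\;
Find $S\subseteq M\setminus U_i$ with $p(S)\ge w_i-u/2$ and $c_i(S)\le\alpha\,\OPT_i(U_i)$\;
Delete items from $S$ as long as $p(S)\ge w_i-u/2$ is preserved\;
\If{$c_i(S)\le\alpha(1+K\delta)w_i$}{
$X_i\gets S+f$ for some $f\in F\setminus Y$, then $T\gets T\cup\{i\}$ and $Y\gets Y\cup X_i$\;}
}
\If{$|T|<6$}{
Set $b_i=(1+K\delta)w_i$ for regular $i\notin T$, and $b_i=w_i$ for all other agents\;
Discard all bundles and \Return the allocation of Lemma~\ref{lem:surplus} for $N'=N$, $R=M$\;}
}
Divide $M\setminus Y$ among $N\setminus T$ by Lemma~\ref{lem:finish} and \Return the allocation\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For $n\ge3$ agents with additive costs and arbitrary weights, a $(1+2\cdot10^5\,n^{-3/2})$-MMAX allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
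By the discussion above, it remains to analyze Algorithm~\ref{alg:main} when its loop is executed. By the minimality of $S$, each $i\in T$ has
\[
w_i+u/2\le p(X_i)\le w_i+2h\le18\delta.
\]
Thus $p(Y)\le108\delta$ and $p(U_i)\le(K+200)\delta$ throughout, as Lemma~\ref{lem:key} requires.

\underline{Case 1: $|T|=6$.} Let $i\in T$ and $X_i=S+f$. Since $S$ avoids $Q\cup F$, the last item of $X_i$ is $f$. If $S=\emptyset$, the bundle is MMAX. Otherwise $c_i(X_i)\le2c_i(S)\le12\delta$, and Lemma~\ref{lem:key} gives
\[
c_i(X_i-f)\le\alpha\min\{\OPT_i(U_i),(1+K\delta)w_i\}\le\alpha\,\MMS_i(M\setminus X_i).
\]
Moreover $p(Y)\ge w(T)+3u$. By Lemmas~\ref{lem:finish} and~\ref{lem:safe}, the other agents also receive $\alpha$-MMAX bundles.

\underline{Case 2: $|T|<6$.} All regular agents were examined, and at least $n/5$ of them are outside $T$. With $B=\sum_jb_j$, Lemma~\ref{lem:surplus} applies because
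\[
\Phi=B^2-B\ge B-1\ge\frac n5\cdot K\delta\cdot\frac h4\ge20Wh.
\]
Its bundles are MMAX for all agents with $b_j=w_j$. A regular agent $i\notin T$ failed the test in the loop, so $\OPT_i(U_i)>b_i$. If her $b_i$-safe bundle $X_i$ has at least two items, then $c_i(X_i)\le2b_i\le12\delta$. Lemma~\ref{lem:key} gives $\MMS_i(M\setminus X_i)\ge b_i$, so her bundle is MMAX too.

The algorithm uses at most $n$ knapsack approximations with $1/\eta\le n^{3/2}$, and a polynomial number of greedy steps.
\end{proof}

\subsection{Improved Approximation for Small $n$}

In this subsection, $\alpha=\sqrt\varphi=1.27201\ldots$, and $\beta$ is defined accordingly. Proposition~\ref{prop:simple} achieves this ratio for $n\ge6$. For smaller $n$, we remove agents one at a time until two remain.

The \emph{greedy $q$-partition} for a cost function $c$ of total cost $1$ places each item, in order, in the currently cheapest of $q$ bundles. When $f$ is placed, that bundle costs at most $(1-c(f))/q$. So all $q$ bundles are $\frac1q$-safe.

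The next lemma handles the last two agents. Its parameter $\gamma$ is needed for the step from two agents to three.

\begin{lemma}\label{lem:two}
Let $a,b$ be ordered cost functions on $R$ with $a(R)=b(R)=1$. Let $0<t<s<1$ and $\gamma\in[\frac12,1]$. Suppose that
\begin{enumerate}
\item[(i)] $t\le1/q\le s$ for some integer $q$, or
\item[(ii)] $\frac13<t<s<\frac12$ and $s-t\ge\max\{0.104,\gamma t/2\}$.
\end{enumerate}
Then $R$ can be split in polynomial time into sets $A$ and $B$ such that $A$ is $s$-safe for $a$, and the last item $f$ of $B$, if there is one, satisfies $b(B-f)+\gamma b(f)\le1-t$.
\end{lemma}
\begin{proof}
Call a set \emph{admissible} if it satisfies the condition required of $B$. It suffices to find an $s$-safe set $A$ with $b(A)\ge t$, or an admissible set $B$ with $a(B)\ge1-s$. In either case the complement meets the other requirement. Under (i), let $A$ be the bundle of largest $b$-cost in the greedy $q$-partition for $a$.

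Assume (ii), so that $s>0.437$. List the items as $e_1,e_2,\dots$, with costs $a_j=a(e_j)$ and $b_j=b(e_j)$. We first try three small sets.
\begin{itemize}
\item The set $\{e_1\}$ is $s$-safe. So we may assume $b_1<t$, which implies $|R|\ge3$.
\item The set $\{e_1,e_2\}$ is admissible, since $b_1+\gamma b_2<(1+\gamma)t\le2s-t<1-t$. So we may assume $a_1+a_2<1-s$.
\item The set $\{e_2,e_3\}$ is $s$-safe, since $a_2+sa_3\le(1+s)(1-s)/2\le s$. So we may assume $b_2+b_3<t$, which implies $b_j<t/2$ for $j\ge3$.
\end{itemize}
Let $P=\{f\in R:a(f)\le b(f)\}$.

\underline{Case 1: $b(P)\ge t$.} Let $A$ be the shortest prefix of $P$ with $b(A)\ge t$. It has at least two items. If its last item $f$ is not $e_2$, then $a(A-f)+s\,a(f)<t+st/2\le t+\gamma t/2\le s$. Otherwise $A=\{e_1,e_2\}$, and
\[
a_1+sa_2=(1-s)a_1+s(a_1+a_2)<(1-s)t+s(1-s)\le s.
\]
The last step uses $(1-s)(s-0.104)\le s^2$, which holds for $s\ge0.437$. Either way, $A$ is $s$-safe.

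\underline{Case 2: $b(P)<t$.} Then $a(R\setminus P)>1-s$. Let $B$ be the shortest prefix of $R\setminus P$ with $a(B)\ge1-s$. It has at least three items, so its last item $f$ satisfies $b(B-f)+\gamma b(f)<1-s+\gamma t/2\le1-t$.
\end{proof}

\begin{theorem}\label{thm:small}
For $n\ge2$ agents with additive costs and arbitrary weights, a $\sqrt\varphi$-MMAX allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:simple}, assume $n\le5$. We show by induction on $n$ that every agent $j$ can be given a $\beta_j$-safe bundle.

For $n=2$, apply Lemma~\ref{lem:two} with $a=c_2$, $b=c_1$, $s=\beta_2$ and $\gamma=1-t=\beta_1$. With $x=w_1/(\alpha w_2)$, we have $1/s=1+x$, $1/t=1+\varphi x$ and $\varphi x>1$. Condition (i) holds unless $[x,\varphi x]$ contains no integer, which forces $1<x<\varphi x<2$. In that case $\frac13<t<s<\frac12$, and
\[
s-t=\frac{(\varphi-1)x}{(1+x)(1+\varphi x)}\ge\frac{\varphi x}{2(1+\varphi x)^2}=\frac{(1-t)t}2>\frac19.
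\]
The first inequality is equivalent to $(2-\varphi)(x-1)\ge0$. So (ii) holds.

Now let $3\le n\le5$ and $q=\lceil1/\beta_n\rceil$. Agent $n$ receives a bundle $S$ of her greedy $q$-partition, chosen below. Let $R=M\setminus S$. If some $j<n$ has $c_j(R)\le\beta_j$, she takes $R$, so assume that this does not happen. Write $V=1-w_n$.

\underline{Case 1: $qw_n\le1+(\alpha-1)V/(n-1)$.} Put $\kappa_j=1+(\alpha-1)w_j$, and choose $S$ to maximize $\sum_{j<n}w_j\kappa_jc_j(S)$. The maximum is at least
\[
\frac1q\sum_{j<n}w_j\kappa_j\ge\frac Vq\Big(1+\frac{(\alpha-1)V}{n-1}\Big)\ge Vw_n.
\]
Let $w'_j=w_j/(1-\kappa_jc_j(S))$. Since $c_j(R)>\beta_j$, we have $0<w'_j<1$. Direct substitution gives $\beta(w'_j)=\beta_j/c_j(R)$. By \eqref{eq:cs}, $\sum_{j<n}w'_j\ge V^2/(V-Vw_n)=1$. Scale these weights down to sum to $1$, and apply the induction hypothesis to $R$ with the costs $c_j/c_j(R)$. The resulting bundles are $\beta_j$-safe for $c_j$.

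\underline{Case 2: $qw_n>1+(\alpha-1)V/(n-1)$.} Then $qw_n>1.045$, and in particular $q>n$. The bound $\beta_n<1/(q-1)$ means $w_n<1/(1+(q-2)\alpha)$. For $q\ge5$, this would give $qw_n<5/(1+3\alpha)<1.04$. Hence $q=4$ and $n=3$, and the two bounds on $w_3$ give $0.274<w_3<0.2822$.

It follows that $\beta_2\le\beta_1\le\beta(0.452)<0.52$. By concavity,
\[
\beta_1+\beta_2\ge\beta(w_3)+\beta(1-2w_3)>0.828.
\]
Indeed, the middle expression is concave in $w_3$, and its values at the two endpoints exceed $0.836$ and $0.8287$. Choose $S$ to maximize $\beta_1c_1(S)+\beta_2c_2(S)$. By \eqref{eq:cs}, the numbers $s_j=\beta_j/c_j(R)<1$ satisfy $s_1+s_2\ge\frac43(\beta_1+\beta_2)>1.104$.

Put $s=\min\{s_1,s_2\}$, $t=1-\max\{s_1,s_2\}$ and $\gamma=0.52$. Then $s-t>0.104>\frac1{12}$ and $t<\frac12$. If (i) fails, then $[t,s]$ lies strictly between two consecutive unit fractions, which must be $\frac13$ and $\frac12$. In that case $t<0.396$ and $\gamma t/2<0.104$, so (ii) holds. Apply Lemma~\ref{lem:two} to the costs $c_j/c_j(R)$, giving $A$ to the agent with the smaller $s_j$. Both bundles are $\beta_j$-safe, because $\gamma\ge\beta_1\ge\beta_2$.
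\end{proof}

\paragraph{Remark.} The lower bound of \cite{HSY24} shows that $\sqrt\varphi$ cannot be lowered for $n=2$. Here is a short verification. Let $w_1/w_2=\sqrt\varphi$, and take the unnormalized costs $c_1=(1,1,1/\varphi,0)$ and $c_2=(1,1,0,0)$. If agent $2$ holds one of $f_1,f_2$ and any further item, she needs a ratio of at least $\sqrt\varphi$. If she holds one of them and nothing else, agent $1$ needs $(1+1/\varphi)/\sqrt\varphi=\sqrt\varphi$. If she holds neither, agent $1$ needs at least $\varphi/\sqrt\varphi=\sqrt\varphi$.

\section{Non-Existence of MMAX Allocations}\label{sec:lower}

We now show that the error cannot be removed for any number of agents. We assign sizes to the items and a target size to each agent. The costs and weights are perturbed so that nobody can exceed her target, and so that a few items of size zero cannot all be placed. MMAX is invariant under scaling, so in this section we neither normalize the instance nor sort the weights.

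Let $n\ge3$, $k=n-1$, $H=10k^2$, $d=2kH$ and $\epsilon=1/(600k^2)$. The targets are $d_i=H+i$ for $i\le k$, and $d_n=d$. The items are listed in Table~\ref{tab:lower}, and their total size is $\sum_id_i$. The weights are
\[
w_1=d_1,\qquad w_{j+1}=w_j\Big(1+\frac1{d_j-(2j+1)\epsilon}\Big)\quad(1\le j<k),\qquad w_n=d-0.01.
\]

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
\toprule
Type & Number & Size & Cost to $i\le k$ & Cost to $n$\\
\midrule
large & $k$ & $H$ & $H-2i\epsilon$ & $H$\\
unit & $d+k(k+1)/2$ & $1$ & $1$ & $1$\\
tiny & $n$ & $0$ & $1/(2n)$ & $0$\\
\bottomrule
\end{tabular}
\caption{An instance without an MMAX allocation.}\label{tab:lower}
\end{table}

For $i,j\le k$, let $r_{ij}=(d_j-2i\epsilon)/w_j$. In the view of agent $i$, this is the cost per unit of weight of agent $j$ when $j$ holds one large item and $j$ unit items. Put $\xi=\epsilon/(2H^2)=1/(120000k^6)$, and note that $(10n)^{-6}<\xi<0.01/d$.

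\begin{lemma}\label{lem:peak}
For distinct $i,j\le k$, we have $d_i\le w_i\le H+k+1\le1.1H$, $\ r_{ii}\ge1-0.01/d$, and $r_{ii}\ge(1+\xi)r_{ij}$.
\end{lemma}
\begin{proof}
We use the identity
\[
\frac{1+1/x}{1+1/y}=1+\frac{y-x}{x(y+1)}.
\]
It shows that from $j$ to $j+1$, the quantity $w_j/d_j$ grows by a factor between $1$ and $1+(2j+1)\epsilon/H^2$. As $\sum_{j<k}(2j+1)\epsilon\le1/600$, we get $1\le w_i/d_i\le1+1/(300H^2)$. This proves the first claim, and it also gives $r_{ii}\ge1-2k\epsilon/H-1/(300H^2)\ge1-0.01/d$.

For $1\le j<k$,
\[
\frac{r_{i,j+1}}{r_{ij}}=\frac{1+1/(d_j-2i\epsilon)}{1+1/(d_j-(2j+1)\epsilon)}.
\]
By the identity, this quotient is at least $1+\xi$ if $j<i$, and its reciprocal is at least $1+\xi$ if $j\ge i$. The last claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge3$, there is an instance with $n$ weighted agents and additive costs that has no $(1+(10n)^{-6})$-MMAX allocation.
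\end{theorem}
\begin{proof}
Suppose that the instance above has an $\alpha$-MMAX allocation with $\alpha<1+\xi$. By \emph{load} we mean cost per unit of weight, in the view of the agent under consideration.

Consider agent $n$. Suppose that $X_n-f$ has size at least $d$ for some $f\in X_n$. Then $M\setminus X_n$ can be divided so that each $j\le k$ gets size at most $d_j$: give each at most one large item, and fill with the other items. These loads are at most $1$. Her own load without $f$ is at least $d/w_n>1+\xi$, a contradiction. Since the large items have total size less than $d$, it follows that $X_n$ has size at most $d$. If its size equals $d$, it contains no tiny item.

Now fix $i\le k$. Every subset of an $\alpha$-MMAX bundle is $\alpha$-MMAX. We exhibit three kinds of bundles that are not $\alpha$-MMAX for $i$, and hence are not contained in $X_i$.

\underline{Case 1: two large items.} After one is removed, her load is at least $(H-1)/(H+k+1)\ge1-2k/H$. Give $H-3k$ unit items to each other $j\le k$, and the rest to agent $n$. The latter bundle costs at most
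\[
d-H+k(k+1)/2+3k(k-1)+\tfrac12\le d-6k^2-1.
\]
All these loads are at most $1-3k/H$. So the required ratio is at least $1+k/H>1+\xi$.

In the other two cases, $S$ is a set of large and unit items with total size $d_i$. It has at most one large item, so $c_i(S)/w_i\ge r_{ii}$. We divide the items outside her bundle by giving one large item and $j$ unit items to each other $j\le k$, and the rest to agent $n$. By Lemma~\ref{lem:peak}, the load of each such $j$ is at most $r_{ii}/(1+\xi)$. It remains to compare her with agent $n$.

\underline{Case 2: $S$ and one more unit item.} After that item is removed, her load is at least $1-0.01/d$. Agent $n$ gets size $d-1$, and so has load at most $(d-\frac12)/w_n\le1-0.49/d$. The quotient exceeds $1+\xi$.

\underline{Case 3: $S$ and two tiny items.} After one tiny item is removed, her load is at least
\[
r_{ii}+\frac1{2nw_i}\ge1+\frac1d\Big(\frac k{1.1n}-0.01\Big)\ge1+\frac{0.59}d.
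\]
Agent $n$ gets size $d$, and so has load at most $(d+\frac12)/w_n\le1+0.52/d$. Again the quotient exceeds $1+\xi$.

By Cases 1 and 2, each $X_i$ with $i\le k$ has size at most $d_i$. The total size is $\sum_id_i$, so all $n$ agents meet their targets exactly. Then agent $n$ has no tiny item, and by Case 3 each other agent has at most one. But there are $n$ tiny items, a contradiction.
\end{proof}

\paragraph{Remark.} There are finitely many allocations, and each violates the definition strictly. So Theorem~\ref{thm:lower} remains true if the zero costs are replaced by sufficiently small positive ones.

\section{Conclusion}

For additive chores and arbitrary weights, the best MMAX ratio $\alpha_n$ that can be guaranteed to $n\ge3$ agents satisfies
\[
1+(10n)^{-6}\le\alpha_n\le\min\Big\{\sqrt\varphi,\ 1+\frac1{n-2},\ 1+2\cdot10^5\,n^{-3/2}\Big\},
\]
and the upper bounds are achieved in polynomial time. We have not determined the exponent of the optimal error, which lies between $3/2$ and $6$. The exact ratio for three agents also remains open.

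\end{document}
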